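# One Instance, Many Horizons: Anytime Guarantees for Improving Bandits beyond the Worst Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Improving Multi-Armed Bandit (IMAB) problem, the reward of each of $k$ arms grows concavely with the number of times it is pulled. The optimal competitive ratio is $\Theta(k)$ for deterministic algorithms and $\Theta(\sqrt k)$ for randomized ones. Both lower bounds build a new instance for each horizon, although an anytime algorithm is judged at many horizons on the same instance. We determine how much of this hardness one instance can sustain.

A single instance can force ratio $\Omega(k^{1/4})$ on a randomized algorithm at *every* horizon of an arbitrarily long range. At a *typical* horizon, measured by the geometric mean over doubling horizons, it can force $\tilde\Omega(k^{1-1/\sqrt2})$, where $1-1/\sqrt2=0.2928\ldots$ Both bounds are tight up to polylogarithmic factors, and one algorithm attains them. For deterministic algorithms, both quantities are $\Theta(k/\log k)$. Our algorithms also bring every arm to its true potential.

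## 1 Introduction

The IMAB problem [5] models the allocation of opportunities to individuals who improve with each opportunity they receive. Patil, Nair, Ghalme and Khan [10] observed that the decision-maker seldom knows when the process will stop. They gave a deterministic *anytime* algorithm with competitive ratio $O(k)$ under which every arm approaches its limiting reward, or *true potential*. They also showed that for each horizon some instance forces a deterministic algorithm to have ratio $\Omega(k)$. With randomization the optimal ratio is $\Theta(\sqrt k)$ [4, 9].

These lower bounds choose the horizon first and the population second. A school or an employer has one population and is evaluated repeatedly. Can that population keep the ratio high at all horizons, or at a typical one?

The standard hard instance cannot. In it, all arms improve linearly for $n_0$ pulls, and only one late bloomer continues afterwards. This forces randomized ratio $\Omega(\sqrt k)$ near horizon $n_0\sqrt k$, but a constant ratio is easy well before and well after. A second late bloomer would have to overtake the first. By diminishing returns, the arms that conceal it must then be fairly rewarding themselves. Hardness at one horizon therefore limits hardness at others.

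**Our Results:** The table gives the optimal ratios when the instance is fixed and the horizon runs through $\Omega(\log^2k)$ consecutive doublings. The last two columns are new, and $\tilde\Theta$ hides powers of $\log k$.

| | Worst horizon | Typical horizon | Best horizon |
|---|---|---|---|
| Deterministic | $\Theta(k)$ [10] | $\Theta(k/\log k)$ | $\Theta(k/\log k)$ |
| Randomized | $\Theta(\sqrt k)$ [4, 9] | $\tilde\Theta(k^{1-1/\sqrt2})$ | $\tilde\Theta(k^{1/4})$ |

A deterministic algorithm can thus improve on the guarantee of [10] by a logarithmic factor and no more, even if it picks its horizon in hindsight (Theorems 1 and 4). A randomized algorithm can improve on $\sqrt k$ by a polynomial factor, and the three criteria have three different exponents (Theorems 2 and 3). The main tools are an inequality that links the rewards at different horizons (Lemma 5) and a packing bound for intervals (Lemma 6).

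### 1.1 Related Work

Heidari, Kearns and Roth [5] introduced the model and studied asymptotic policy regret. Blum and Ravichandran [4] proved the randomized bounds $\Omega(\sqrt k)$ and $O(\sqrt k\log k)$. Li [9] removed the logarithm and found the optimal anytime ratio $\Theta(\sqrt k+k/T)$ at horizon $T$. Smaller exponents are known under growth conditions on the rewards [3, 9]. These competitive ratios maximize over instances separately at each horizon. Our bounds need no growth condition. Fixing the instance before the sample size is the viewpoint of strong minimax bounds in learning theory [2].

We use several earlier ideas. The building block of our instances is the concealed late bloomer of [4, 5, 10]. Our randomized algorithm explores with Hyperband [8], which is built on successive halving [6, 7], and then commits to the best arm seen, as in [9]. Comparing an arm with a line through the origin is the test used in [4].

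For intervals whose endpoints occur in the same order, Lemma 6 and its constant essentially belong to the problem of two-colouring a line with few close monochromatic pairs, studied by Antoniuk and Reiher [1]. Our intervals can be nested, so we give a separate proof.

## 2 Model and Preliminaries

Logarithms have base 2, $u_+=\max(u,0)$, and all implied constants are absolute. We assume $k\ge2$ and write
$$\kappa=\lceil\log k\rceil,\qquad \gamma=1-1/\sqrt2 .$$

**Model and Problem Definition:** An instance $I$ consists of $k$ unknown functions $f_i:\{0,1,\dots\}\to[0,1]$. Each is nondecreasing and has nonincreasing increments, so $f_i(n)/n$ is nonincreasing. The $n$-th pull of arm $i$ earns and reveals $f_i(n)$. An anytime algorithm knows only $k$, and its total reward in the first $T$ steps is $\mathtt{ALG}(I,T)$. The instance may depend on the algorithm but not on its random choices.

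Let $F(n)=\max_if_i(n)$. We exclude the case $F(1)=0$, in which all rewards vanish.

**Offline Optimum:** Let $\mathtt{OPT}(I,T)$ be the largest total reward of any $T$ pulls. No pull earns more than $F(T)$, and one option is to pull only the arm attaining $F(T)$. Hence
$$TF(T)/2\le\mathtt{OPT}(I,T)\le TF(T).\tag{1}$$

**Performance Metrics:** Put $\mathtt{CR}(I,T)=\mathtt{OPT}(I,T)/\mathbb E[\mathtt{ALG}(I,T)]$. By (1),
$$\mathtt{CR}(I,T')\le8\,\mathtt{CR}(I,T)\qquad\text{for }T\le T'\le2T,\tag{2}$$
so it suffices to consider powers of two.

**Definition 1.** A *window* is a finite set $W$ of at least $13\kappa^2$ consecutive integers, each at least $\kappa+4$. The best-horizon and typical-horizon ratios are
$$\mathtt{Best}(I,W)=\min_{x\in W}\mathtt{CR}(I,2^x),\qquad \mathtt{Typ}(I,W)=\Big(\prod_{x\in W}\mathtt{CR}(I,2^x)\Big)^{1/|W|}.$$

## 3 Lower Bounds from a Single Instance

Our reward functions are sums of *ramps* $n\mapsto\min(\lambda n,h)$, one for each scale. Such sums are concave, so a different late bloomer can be concealed at each scale. The proofs are in Appendix A.

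**Deterministic Algorithms:** The adversary ends an arm's ramp as soon as the algorithm pulls that arm too often. The cut-offs are paced so that some arm survives at every scale.

**Theorem 1.** *For every deterministic algorithm and every $H$, there is an instance $I$ with $\mathtt{CR}(I,T)\ge k/(480\log k)$ for all $T\le H$.*

**Randomized Algorithms:** At scale $j$, one marked arm separates from the others after $2^j$ pulls. Finding it takes about $k2^j$ steps. We let it rise only to the level that an ordinary arm reaches in that many pulls, so finding it brings little benefit.

**Theorem 2.** *For every randomized algorithm:*

*(a) For every $H$, there is an instance $I$ with $\mathtt{CR}(I,T)=\Omega(k^{1/4})$ for all $T\le H$.*

*(b) For every window $W$, there is an instance $I$ with $\mathtt{Typ}(I,W)=\Omega(k^\gamma/\log k)$.*

In (a), ordinary arms grow like $\sqrt n$. In (b), they alternate between stagnation and linear growth, each lasting about $\kappa/\sqrt2$ doublings. The cap $H$ is needed because bounded rewards eventually saturate.

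## 4 Matching Algorithms for Improving Bandits

### 4.1 Algorithms and their Guarantees

Both algorithms store their observations, so $f_i(n)$ is available once arm $i$ has been pulled at least $n$ times.

> **Algorithm 1 (Hyperband, then commit).** In stage $x=\kappa,\kappa+1,\dots$:
>
> 1. For $b=0,\dots,\kappa$, draw a uniformly random set $S$ of $\min(2^b,k)$ arms, and for $z=x-b,\dots,x$:
>    - pull each arm of $S$ another $2^z$ times;
>    - if $z<x$, keep in $S$ only the $2^{x-z-1}$ arms with the largest $f_i(2^z)$.
> 2. Let $V_x$ be the largest reward seen so far. Pull the arm that gave it $(\kappa+1)^22^x$ times.

**Theorem 3.** *For every instance $I$ and window $W$, Algorithm 1 satisfies:*

*(a) $\mathtt{Best}(I,W)=O(k^{1/4}\log^2k)$.*

*(b) $\mathtt{Typ}(I,W)=O(k^\gamma\log^2k)$.*

*(c) For an absolute constant $C$ and all $T\ge Ck^2\log^2k$, we have $\mathtt{CR}(I,T)=O(\sqrt k\log^2k)$, and every arm has received $\Omega(T/(k\log^2k))$ pulls.*

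> **Algorithm 2 (Sweep).** At even steps, pull the arm that has given the largest reward so far. At odd steps, make the next pull of the following exploration.
>
> 1. Pull every arm once and set each counter $n_i$ to $1$.
> 2. For level $y=0,1,\dots$ and for $i=1,\dots,k$: while $f_i(n_i)\ge2^{-y}n_i$, pull arm $i$ and increase $n_i$ by one.

**Theorem 4.** *For every instance $I$ and window $W$, Algorithm 2 has $\mathtt{Typ}(I,W)=O(k/\log k)$. It has $\mathtt{CR}(I,T)=O(k)$ for all $T\ge32k$, and it pulls every arm with nonzero rewards infinitely often.*

Under either algorithm, every arm therefore approaches its true potential. The algorithm of [10] does not achieve the bound of Theorem 4. On $k$ identical arms $f_i(n)=\min(n/H,1)$, its tie-breaking rule makes it round robin, which has ratio $\Theta(k)$ for all $2k\le T\le H$.

### 4.2 Proof Sketch of Theorem 3

We compare the optimum and the algorithm on a logarithmic scale. For $x\ge\kappa$ let
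$$\varphi(x)=\lfloor\log F(2^x)\rfloor,\qquad a(x)=\lfloor\log\mathbb E V_x\rfloor+7,\qquad r(x)=\varphi(x)-a(x).$$
The function $a$ is nondecreasing, and the increments of $\varphi$ lie in $\{0,1\}$. The ratio just after stage $x$ is $O(\kappa^22^{r(x)})$.

Fix a line through the origin. Each stage in which the algorithm stays below this line doubles the number of arms it can screen against the line. After $\kappa$ such stages it can screen them all.

**Lemma 5.** *Let $\kappa\le x\le x'$ and $v\le\varphi(x)$ be integers, and put $y=x-v$. Let $J$ be the number of integers $z\in[\kappa,x']$ with $a(z)<z-y$. Then*
$$a(x')\ge v-(\kappa-J)_+ .$$

For (a), we find a point where $a$ lies locally under a tangent of some slope $\beta$. There Lemma 5 gives $r\lesssim\beta(1-\beta)\kappa\le\kappa/4$.

For (b), we slice the region between $a$ and $\varphi$ horizontally. Lemma 5 shows that the slices, suitably shifted, satisfy the hypotheses of the next lemma.

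**Lemma 6.** *Let $K,p$ be positive integers with $\gamma K\le p\le0.3K$. Let $0\le l_1\le\dots\le l_B$ and $d_v\ge l_v$ be integers, and put $Q(v)=|\{u\le v:d_u>l_v\}|$. Suppose that*

*(i) $d_{v+1}\ge d_v-1$ for all $v<B$, and*

*(ii) $d_u-l_v\le\max\{K-Q(v),\,v-u\}$ for all $u\le v$.*

*Then $\sum_{v\le B}\big(\min(d_v,\theta)-l_v\big)\le p(B+\theta)$ for every integer $\theta\ge0$.*

The full proofs are in Appendix B.

### 4.3 Proof Sketch of Theorem 4

Suppose that $F(n)/n$ decays like $n^{-\eta}$ on average. The sweep then completes about $\eta$ levels per doubling of time. It thus divides its effort among about $k\eta$ arms, and some arm has about $T/(k\eta)$ pulls at time $T$. The resulting ratio is about $(k\eta)^{1-\eta}$, which is $O(k/\log k)$ for every $\eta$. The full proof is in Appendix C.

## 5 Conclusion and Future Work

A single instance can sustain the deterministic lower bound for improving bandits up to a logarithmic factor. It cannot sustain the randomized one: the exponent falls from $1/2$ to $1-1/\sqrt2$ at a typical horizon and to $1/4$ at the best one. These gains are compatible with bringing every arm to its true potential.

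Our randomized upper and lower bounds differ by $O(\log^2k)$ at the best horizon and by $O(\log^3k)$ at a typical one. Closing these gaps remains open, as does finding the optimal ratios over much shorter ranges of horizons.

## Appendix A. Proofs from Section 3

In each construction, $\sigma>0$ is a normalizing constant, fixed in advance, that keeps all rewards in $[0,1]$.

### A.1 Proof of Theorem 1

Since $\mathtt{CR}\ge1$, we may assume $k\ge8$. Let $\varepsilon=1/\log k$, so that $k^\varepsilon=2$, and let $R=k/(5\log k)$. Choose an integer $X$ with $k^{X-1}\ge H$. For $0\le j\le X$ define the nondecreasing function
$$D_j(t)=\begin{cases}(t/R)(k^j/t)^\varepsilon&\text{if }t\le k^j,\\ k^j/R&\text{if }t>k^j.\end{cases}$$
The instance is
$$f_i(n)=\sigma\sum_{j=0}^X4^{-j}\min(n,n_{ij}),$$
where the real numbers $n_{ij}$ are chosen by simulating the algorithm.

While $n_{ij}$ is undetermined, we answer as if it were infinite. Suppose that at time $t\le k^j$ arm $i$ receives its $n$-th pull, that $n>D_j(t)$, and that $n_{ij}$ is undetermined. Then, before answering, we *cut* ramp $j$ of arm $i$ by setting $n_{ij}=D_j(t)$. After time $k^j$, every undetermined $n_{ij}$ is set to $k^j/R$.

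Since $D_j$ is nondecreasing, all answers agree with the final instance. Moreover, ramp $j$ contributes at most $\sigma4^{-j}D_j(t)$ at time $t$.

An arm whose ramp $j$ is cut during $[2^z,2^{z+1})$ has more than $D_j(2^z)$ pulls before time $2^{z+1}$. Using $1-2^{-\varepsilon}\ge\varepsilon/2$, the number of cuts of ramp $j$ is at most
$$\sum_{z:\,2^z\le k^j}2R\,(2^z/k^j)^\varepsilon\le\frac{2R}{1-2^{-\varepsilon}}\le4R\log k<k .$$
So for each $j$, some arm has $n_{ij}=k^j/R$.

Let $T\le H$, and choose $q\ge0$ with $k^{q-1}<T\le k^q$. Ramp $q+1$ of some arm is linear up to $k^{q+1}/R\ge T$, so $\mathtt{OPT}(I,T)\ge\sigma4^{-q}T^2/8$. On the other hand,
$$\frac{\mathtt{ALG}(I,T)}{\sigma T}\le\sum_{j<q}\frac{(k/4)^j}{R}+\sum_{j\ge q}4^{-j}\,2^{j-q+1}\,\frac TR\le(8+4)\,4^{-q}\,\frac TR .$$
The ratio is at least $R/96=k/(480\log k)$. ∎

### A.2 Proof of Theorem 2

Fix a nondecreasing function $g:\mathbb Z\to(0,\infty)$ and an integer $X\ge0$. For each scale $j\in[-\kappa,X]$ we will mark one arm $i_j$. Set
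$$f_i(n)=\sigma\sum_{j=-\kappa}^X\min\big\{g(j)2^{-j}n,\ h_{ij}\big\},\qquad h_{ij}=\begin{cases}g(j+\kappa)&\text{if }i=i_j,\\ g(j)&\text{otherwise.}\end{cases}$$
For every choice of marks, every scale $j$ and every $x\ge0$,
$$F(2^x)\ge\sigma\min\{g(j)2^{x-j},\ g(j+\kappa)\}.\tag{3}$$

Scale $j$ is *revealed* once arm $i_j$ has been pulled more than $2^j$ times. Before that pull, mark $j$ has no effect on the run. In any run, at most $2^{x-j}$ arms receive more than $2^j$ pulls by time $2^x$. Each pull up to time $2^x$ earns at most
$$\sigma U(x)+\sigma\sum_{j\text{ revealed by time }2^x}g(j+\kappa),\qquad\text{where } U(x)=\sum_{j\in\mathbb Z}g(j)\min(1,2^{x-j}).\tag{4}$$

**Part (a).** Take $g(j)=2^{j/2}$ and $X=\lceil\log H\rceil$. Then $U(x)=O(2^{x/2})$.

We choose the marks in increasing order of scale. Let $I_j$ be the instance carrying only the marks below $j$. Let $P_i(x)$ be the probability that, on $I_j$, arm $i$ receives more than $2^j$ pulls by time $2^x$. The average of $P_i(x)$ over $i$ is at most $2^{x-j}/k\le2\cdot2^{x-j-\kappa}$. Hence the average over $i$ of
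$$\sum_{x=0}^{j+\kappa}2^{3(j+\kappa-x)/4}P_i(x)$$
is at most $2/(1-2^{-1/4})<13$. We can therefore choose $i_j$ so that
$$P_{i_j}(x)\le13\min\{1,\,2^{3(x-j-\kappa)/4}\}\qquad\text{for all }x\ge0.\tag{5}$$

Let $I$ be the final instance. Suppose $j$ is the largest scale revealed by time $2^x$. Then the run agrees with the run on $I_j$, under the same random choices, until it selects the pull that reveals $j$. So (5) bounds the probability of this event. On this event, the sum over revealed scales in (4) is $O(2^{(j+\kappa)/2})$. Writing $z=j+\kappa$, we obtain
$$\frac{\mathbb E[\mathtt{ALG}(I,2^x)]}{\sigma2^x}=O\Big(2^{x/2}+\sum_{z\in\mathbb Z}2^{z/2}\min\{1,2^{3(x-z)/4}\}\Big)=O(2^{x/2}).$$

For $0\le x\le X$, taking $j=x-\lceil\kappa/2\rceil$ in (3) gives $F(2^x)=\Omega(\sigma2^{x/2}k^{1/4})$. Now (1) and (2) prove (a).

**Part (b).** Let $X=\max W$ and $m=\lceil\kappa/\sqrt2\rceil$, so that $m\le\kappa\le2m$. Take $g=2^\alpha$, where
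$$\alpha(j)=(j-m)_+\quad(0\le j\le2m),\qquad\alpha(j+2m)=\alpha(j)+m\quad(j\in\mathbb Z).$$
Each term of $U(x)$ is at most $g(x)$, and moving $j$ a further $2m$ away from $x$ multiplies the term by $2^{-m}$. Hence $U(x)\le8m\,g(x)$.

Choose the marks independently and uniformly. The run without mark $j$ is independent of $i_j$. So scale $j$ is revealed by time $2^x$ with probability at most $2\min(1,2^{x-j-\kappa})$. By (4), the expected reward at horizon $2^x$, averaged over the marks, is at most $3\sigma2^xU(x)$. By concavity of the logarithm, some choice of marks satisfies
$$\sum_{x\in W}\log\mathbb E[\mathtt{ALG}(I,2^x)]\le\sum_{x\in W}\log\big(24m\,\sigma2^xg(x)\big).\tag{6}$$

For $0\le x<2m$, apply (3) with $j=\lceil(x-\kappa+m)/2\rceil_+$. This $j$ is at most $\min(m,x)$, so $\alpha(j)=0$ and $\alpha(j+\kappa)=\min(j+\kappa-m,\,m)$. Therefore
$$\log\frac{F(2^x)}{\sigma g(x)}\ge\psi(x)-1,\qquad\psi(x)=\min\Big\{x,\frac{x+\kappa-m}2,m\Big\}-(x-m)_+ .\tag{7}$$
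Shifting $x$ and $j$ by multiples of $2m$ extends (7) to all $0\le x\le X$, with $\psi$ extended periodically.

The function $\psi$ is nonnegative and 1-Lipschitz. Its graph on $[0,2m]$ is a tent of area $m^2$ from which a triangle of area $(2m-\kappa)^2/2$ has been removed. Its mean is therefore
$$\kappa-\frac m2-\frac{\kappa^2}{4m}\ge\gamma\kappa-\frac12 .$$
Since $|W|\ge\kappa^2$, its average over $W$ is at least $\gamma\kappa-O(1)$. Together with (1), (6) and (7), this gives $\mathtt{Typ}(I,W)=\Omega(2^{\gamma\kappa}/m)$. ∎

## Appendix B. Proof of Theorem 3

### B.1 Proof of Lemma 5

For $z\ge0$, call arm $i$ *$z$-good* if $f_i(2^z)\ge2^{z-y}$. Since $f_i(n)/n$ is nonincreasing, a $z$-good arm is $z'$-good for all $0\le z'\le z$. Let $q(z)$ be the fraction of arms that are $z$-good. Since $v\le\varphi(x)$, some arm is $x$-good. Define
$$\mu(t)=\max_{0\le z\le t}2^zq(z)>0,\qquad\pi(t)=\min\{k,\ 2^t/\mu(t)\}.$$

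In stage $t$, consider the sample of size $m=2^b$, where $m$ is the largest power of two not exceeding $\max(1,\pi(t)/32)$. Let $E_i$ be the event that $i$ is in this sample and that, for every $z\in[t-b,t-1]$, fewer than $n_z=2^{t-z-1}$ other sampled arms are $z$-good.

If $b\ge1$, then $mq(z)\le n_z/16$ for these $z$. Given that $i$ is sampled, the condition for $z$ fails with probability at most
$$\binom{kq(z)}{n_z}\Big(\frac mk\Big)^{n_z}\le\Big(\frac e{16}\Big)^{n_z}.$$
These bounds sum to less than $1/2$. Thus, including when $b=0$,
$$\Pr(E_i)\ge\frac m{2k}\ge2^{-7}\,\frac{\pi(t)}k.\tag{8}$$

Suppose that $E_i$ occurs and that $i$ is $z$-good for some $z\le t$. At any halving with index $z'<z$, only $z'$-good arms can rank as high as $i$, so $i$ is kept. Hence $i$ is pulled at least $2^z$ times, and
$$V_t\ge2^{z-y}.\tag{9}$$

Now suppose $\mu(t)=2^tq(t)$. Then $q(t)\ge1/k$ and $\pi(t)=1/q(t)$. The events $E_i$ of the $kq(t)$ arms that are $t$-good are disjoint, because either $m=1$ or the condition for $z=t-1$ excludes a second such arm. By (8) and (9), $\mathbb EV_t\ge2^{t-y-7}$, that is, $a(t)\ge t-y$.

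It follows that $\mu(z)=\mu(z-1)$ for each $z$ counted by $J$. We always have $\mu(0)\le1$ and $\mu(z)\le2\mu(z-1)$. Therefore $\pi(x')\ge\min(k,2^J)$. Applying (8) and (9) in stage $x'$ to an $x$-good arm gives $\mathbb EV_{x'}\ge2^{v-7-(\kappa-J)_+}$. ∎

### B.2 Proof of Lemma 6

Put $G(\theta)=\sum_{v\le B}(\min(d_v,\theta)-l_v-p)-p\theta$. Suppose that $G(\theta)>0$, with $B$ minimal and then $\theta$ minimal. Prefixes inherit the hypotheses, so the last summand is positive, which gives $\theta>p$. Also $G(\theta)>G(\theta-1)$, so $d_v\ge\theta$ for some $v$.

Let $L=K-2p$. Since $1/\gamma=2+\sqrt2$, the assumption on $p$ gives
$$4p/3\le L\le\sqrt2\,p.\tag{10}$$

We classify indices as follows.

- An index $v$ is *late* if $d_v>\theta-p$.
- It is *early* if $d_v\le\theta-p$ and $d_v-l_v>p$.
- An early index $v$ is *exceptional* if $d_u-l_v>K-Q(v)$ for some $u<v$.

Let $n$ be the last exceptional index, or $0$ if there is none.

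**Step 1: some late index exceeds $n$.** This is clear if $n=0$. Otherwise, choose $j<n$ maximizing $d_j$, and put
$$\rho=d_j-l_n,\qquad\eta=d_j-(\theta-p).$$
By (ii) with $u=v=n$, we have $\rho>K-Q(n)\ge d_n-l_n>p$. Then (ii) with $u=j$ and $v=n$ forces $n-j\ge\rho$.

Let $v=j+\rho-1<n$. By (i), every $u\in[j,v]$ has $d_u>l_n\ge l_v$, so $Q(v)\ge\rho$. Since $d_j-l_v\ge\rho>v-j$, condition (ii) gives $\rho\le K-\rho$. Using $l_n\le\theta-2p-1$, we obtain
$$\eta+1\le\rho-p\le L/2.\tag{11}$$
In particular $\eta<p$, so $d_u\le d_j<\theta$ for all $u\le n$. An index with right endpoint at least $\theta$ is thus late and exceeds $n$.

**Step 2: removing a suffix.** Consider the number of late indices in $(n,m]$ minus the number of early indices in $(m,B]$. It is at most $0$ for $m=n$, is positive for $m=B$, and grows by at most one per step. Fix $m\in[n,B)$ at which it is zero.

Pair these late and early indices, and exchange the right endpoints within each pair. Write $d'_v$ for the resulting endpoints. The exchange preserves $G(\theta)$. It also preserves every $Q(v)$: if $u<u'$ are paired and $u\le v<u'$, then both exchanged endpoints exceed $l_v$. After the exchange:

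- If $v\le n$, then $d'_v=d_v$.
- If $n<v\le m$, then $d'_v\le\min(d_v,\theta-p)$.
- If $v>m$ and $d'_v-l_v>p$, then $d'_v>\theta-p$ and $d'_v-l_v\le K-Q(v)$. For late $v$ the last inequality is (ii). For early $v$ it holds because $v$ is not exceptional.

Define
$$G'(t)=\sum_{v\le m}(\min(d'_v,t)-l_v-p)-pt,\qquad N(s)=|\{v\le m:d'_v>\theta-s\}|.$$
By minimality of $B$ and the first two items, $G'(t)\le0$ for all integers $t\ge0$. Moreover, $G'(\theta-s)-G'(\theta-s+1)=p-N(s)$, and $N$ is nondecreasing. Hence
$$G'(\theta)\le-\sum_{s=1}^\theta(p-N(s))_+ .\tag{12}$$

For $p<s\le\theta$, let $b(s)$ count the indices $v>m$ with $\min(d'_v,\theta)-l_v\ge s$. Then
$$G(\theta)\le G'(\theta)+\sum_{s=p+1}^\theta b(s).$$
If $b(s)>0$, let $v$ be the last index it counts. Since $l_v\le\theta-s$, every index counted by $b(s)$ or $N(s)$ is counted by $Q(v)$. So $b(s)+N(s)\le Q(v)\le K-s$. In all cases,
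$$b(s)\le(p-N(s))_++\big(K-p-s-(N(s)-p)_+\big)_+ .$$
Summing over $s=p+t$ and using (12) gives
$$G(\theta)\le\frac{L(L-1)}2-p^2+S_1-S_2,$$
where
$$S_1=\sum_{s=1}^p\min\{p,N(s)\},\qquad S_2=\sum_{t=1}^L\min\{L-t,\ (N(p+t)-p)_+\}.$$
By (10), $L^2/2\le p^2$. To reach a contradiction it remains to show that $S_1\le S_2$.

**Step 3: $S_1\le S_2$.** If $n=0$ or $\eta\le0$, then $N(p)=0$ and $S_1=0$. Assume therefore that $n>0$ and $\eta\ge1$, and put $M=N(p)$.

The indices $j,\dots,n$ were not affected by the exchange. Since $n-j\ge\rho$, (11) shows that there are more than $p+\eta$ of them. By (i), their right endpoints take every integer value from $d_j=\theta-p+\eta$ down to their minimum, which is at most $d_n\le\theta-p$. Also, no index $v\le m$ has $d'_v>d_j$. Consequently
$$N(p-\eta)=0,\qquad N(p-i)\le M-i\quad(0\le i<\eta),\qquad N(p+t)\ge\min(M+t,\ p+\eta)\quad(t\ge1).$$

Let $\delta_i=(p+i-M)_+$. The first two relations give $S_1\le\sum_{i=0}^{\eta-1}(p-\delta_i)$.

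The sum $S_2$ counts the pairs $(i,t)$ with $i\ge0$, $1\le t\le L-i-1$ and $N(p+t)\ge p+i+1$. For $i<\eta$, the last condition holds whenever $t>\delta_i$. Thus $S_2\ge\sum_{i=0}^{\eta-1}(L-i-1-\delta_i)$. By (11) and (10),
$$S_2-S_1\ge\eta\Big(L-p-\frac{\eta+1}2\Big)\ge\eta\Big(\frac{3L}4-p\Big)\ge0.\qquad∎$$

### B.3 Completing the Proof

Stage $x$ takes at most $2(\kappa+1)^22^x$ steps. It therefore ends by time $2^{x+\tau}$, where $\tau=\lceil\log(4(\kappa+1)^2)\rceil\le2\kappa+3$. Its second part earns at least $2^{x+\tau-3}V_x$. By (1),
$$\mathtt{CR}(I,2^{x+\tau})\le2^{\tau+11+r(x)}\qquad(x\ge\kappa).\tag{13}$$

Lemma 5 with $v=\varphi(x)$ gives
$$r(x)\le\kappa\qquad\text{and}\qquad a(x+\kappa)\ge\varphi(x).\tag{14}$$
For the first inequality take $x'=x$. If the second failed, every $z\in[x,x+\kappa]$ would be counted by $J$ for $x'=x+\kappa$, contradicting the lemma.

**Part (a).** Since $|W|\ge6\kappa^2+1+\kappa+\tau$, there is an integer interval $Z=[c-3\kappa^2,c+3\kappa^2]$ with $\min Z\ge\kappa$ and $Z+\tau\subseteq W$. By (13), it suffices to find $x\in Z$ with $r(x)\le\kappa/4+2$. Suppose there is none. Then $0<r\le\kappa$ on $Z$, so $a(x)-a(c)\le|x-c|+\kappa$ there.

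Let $x\in Z$ maximize $a(x)-(x-c)^2/\kappa^2$. Comparison with $c$ gives $|x-c|\le\kappa^2+\kappa$, so $[x-\kappa,x+\kappa]\subseteq Z$. With $\beta=2(x-c)/\kappa^2$, maximality yields
$$a(x+i)\le a(x)+\beta i+1\qquad(|i|\le\kappa).$$

Let $n$ be $\lfloor\beta\kappa\rfloor$ clipped to $[0,\kappa]$, and let $v=\varphi(x)>a(x)+\kappa/4+2$.

- For $0\le i\le n$ we have $(1-\beta)i\le\kappa/4$, so $a(x-i)<v-i$.
- For $0\le i\le\kappa-n$ we have $\beta i\le\kappa/4+1$, so $a(x+i)<v$.

For $x'=x+\kappa-n$ we therefore have both $J>\kappa$ and $a(x')<v$. This contradicts Lemma 5.

**Part (b).** Let $K=\max(\kappa,200)$ and $p=\lceil\gamma K\rceil\le0.3K$. Lemma 5 remains true with $(K-J)_+$ in place of $(\kappa-J)_+$. We claim that
$$\sum_{x=x_0}^{x_1}r(x)\le p(x_1-x_0+\kappa)+\kappa^2\qquad(\kappa\le x_0\le x_1).\tag{15}$$

The left side is at most the number of integer pairs $(x,v)$ with $x_0\le x\le x_1$ and $a(x)<v\le\varphi(x)$. By (14), at most $\kappa^2$ of these pairs have $v\le\varphi(x_0)$. For $\varphi(x_0)<v\le\varphi(x_1)$, define
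$$s_v=\min\{x:\varphi(x)\ge v\},\quad t_v=\min\{x\ge s_v:a(x)\ge v\},\quad l_v=s_v-v,\quad d_v=t_v-v.$$
The remaining pairs number at most $\sum_v(d_v-l_v)$. Since $s_v$ is strictly increasing, $l_v$ is nondecreasing. Since $t_v$ is nondecreasing, hypothesis (i) of Lemma 6 holds.

To check (ii), let $u\le v$ and suppose $d_u-l_v>v-u$, that is, $t_u>s_v$. Apply Lemma 5 with $x=s_v$ and $x'=t_u-1$, so that $y=l_v$ and $a(x')<u$. Two disjoint sets of stages are counted by $J$:

- For each $u'$ counted by $Q(v)$, the stage $z=u'+l_v\le s_v$ lies in $[s_{u'},t_{u'})$. Hence $a(z)<u'=z-y$.
- Each $z\in(s_v,x']$ has $a(z)<u\le v<z-y$.

Thus $J\ge Q(v)+t_u-1-s_v$. Since $a(x')\le u-1$, the lemma forces $K-J\ge v-u+1$. Adding these inequalities gives $K-Q(v)\ge d_u-l_v$, which proves (ii).

Renumber the $B$ intervals from $1$, and translate them so that the first left endpoint is $0$. Apply Lemma 6 with $\theta$ equal to the largest right endpoint. We have $x_0<s_v\le x_1$, and $t_v\le s_v+\kappa$ by (14). Hence $B+\theta\le x_1-x_0+\kappa$, and (15) follows.

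The first pull is of a uniformly random arm, so $\mathtt{CR}(I,T)\le kT^2$ for all $T$. The indices of $W$ below $\kappa+\tau$ therefore contribute $O(\kappa^2)$ to $\sum_{x\in W}\log\mathtt{CR}(I,2^x)$. Applying (13) and (15) to the other indices gives $\log\mathtt{Typ}(I,W)\le\gamma\kappa+\tau+O(1)$, as required.

**Part (c).** Let $x\ge2\kappa$ with $r(x)>0$. In Lemma 5 with $x'=x$ and $v=\varphi(x)$, every $z\in(x-r(x),x]$ is counted by $J$. Hence $r(x)\le\kappa-r(x)$, and (13) and (2) give the bound on the ratio. Finally, the sample with $b=\kappa$ gives every arm at least $2^{x-\kappa}$ pulls by time $2^{x+\tau}$. ∎

## Appendix C. Proof of Theorem 4

Every while-loop ends because $f_i\le1$. After level $y$ we have $n_i>2^yf_i(1)$, so every arm with nonzero rewards is pulled infinitely often.

Let $Y(x)=x-\log F(2^x)$ for $x\ge0$. Its increments lie in $[0,1]$. Fix $x>\kappa$ and consider the moment just after exploration pull number $t=2^x$. Let $y_x$ be the level of that pull, and set
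$$\lambda=2^{-y_x},\qquad V=\max_if_i(n_i),\qquad D=2V/\lambda,\qquad R_x=t/D.$$

The loop condition gives $V\ge\lambda$ and $n_i-1\le V/\lambda$ for every $i$. Thus $n_i\le D$ and $R_x\le k$.

Every arm satisfies $f_i(n)<2\lambda n$ for all $n\ge n_i$, because either the previous level is complete or $\lambda=1$. Hence $F(t)<2\lambda t$, and $F(n)<4V$ for all integers $n\le D$. Together with $\lambda=2V/D\le2kF(t)/t$, the first of these bounds gives
$$Y(x)-\kappa-1\le y_x\le Y(x)+1.\tag{16}$$

Let $\kappa'=\lceil\frac12\log k\rceil$ and $\rho_x=\lceil\log\max(R_x,\sqrt k)\rceil$, so that $\kappa'\le\rho_x\le\kappa$. Since $2^{x-\rho_x}\le D$, we have $4V>F(2^{x-\rho_x})$. The even steps in $(2t,4t]$ earn at least $tV$, while $\mathtt{OPT}(I,4t)\le16tF(t)$. Therefore
$$\log\mathtt{CR}(I,2^{x+2})\le6+\rho_x-\big(Y(x)-Y(x-\kappa')\big).\tag{17}$$
With (2), this proves $\mathtt{CR}(I,T)=O(k)$ for $T\ge32k$.

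Now write $W=[x_0+2,x_1+2]$ and $h=|W|$, and let $\eta=(Y(x_1)-Y(x_0-1))/h\ge0$.

The exploration pulls numbered in $(2^{x-1},2^x]$ belong to at least $R_x/2$ different while-loops, since no counter exceeds $D$. Each level has $k$ loops, and at most one loop straddles each boundary between consecutive ranges. By (16),
$$\sum_{x=x_0}^{x_1}\frac{R_x}2\le k(y_{x_1}-y_{x_0-1}+1)+h\le k(h\eta+\kappa+3)+h .$$
Since $h\ge\kappa^2$ and $\sqrt k=O(k/\kappa)$, concavity of the logarithm bounds the average of $\rho_x$ by $\log(k\eta+k/\kappa)+O(1)$. Also,
$$\sum_{x=x_0}^{x_1}\big(Y(x)-Y(x-\kappa')\big)=\sum_{i=0}^{\kappa'-1}\big(Y(x_1-i)-Y(x_0-1-i)\big)\ge\kappa'(h\eta-\kappa').$$
Averaging (17) and using $\eta2^{-\kappa'\eta}\le1/\kappa'$, we conclude that
$$\mathtt{Typ}(I,W)=O\big((k\eta+k/\kappa)\,2^{-\kappa'\eta}\big)=O(k/\log k).\qquad∎$$
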